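\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bmat}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{A short proof of a small-signal stability criterion for power systems with voltage droop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Niehues, Delabays, B\"uttner and Hellmann gave a decentralized stability criterion for lossless grids of grid-forming devices with exact $V$--$q$ droop. It requires phase differences below $\pi/2$ across lines, internally stable devices whose transfer matrices have positive definite Hermitian part at all frequencies, and a local lower bound on each droop ratio. This paper gives a short, self-contained proof of the full criterion. Differentiating the power circle of each line displays the droop bound and turns the network response into a sum of squares. With powers as state variables, one scalar equation then excludes all eigenvalues in the closed right half-plane. Beyond linear algebra and calculus, we use only the minimum principle for harmonic functions. Negative droop ratios and equality in the bound are covered, and no condition at infinite frequency is needed. The version for constant $R/X$ ratio and adapted droop follows by a change of variables.
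\end{abstract}

\section{Introduction}

Explicit conditions for the stability of synchronous operation have been sought for decades, from the structure-preserving model of \cite{bergen} to droop-controlled microgrids \cite{schiffer}. Grid-forming inverters make it important that such conditions can be checked bus by bus and do not depend on one particular controller. Niehues, Delabays, B\"uttner and Hellmann \cite[Proposition~1]{niehues} found a criterion of this kind for lossless grids whose devices react to voltage and reactive power in a fixed proportion.

Their proof extends the generalized small phase theorem of \cite{chen} to block-structured systems. It then divides each droop ratio among the adjacent lines, splits the network into complex $4\times4$ blocks, and tests these by a Schur complement. A second route is due to Ba\v{c}i\'c \emph{et al.} \cite{bacic}. For positive droop ratios they obtain an exact criterion, from which the local conditions follow. They count unstable modes along a homotopy and eliminate the phases by a constrained minimization. For diagonal droop controllers, related certificates are derived from the passivity theorem in \cite{haberle,wang}.

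In this paper we prove the criterion of \cite{niehues}, for its whole model class, directly from the power flow equations. Two choices make the proof short. First, we linearize the reactive power by differentiating the power circle of each line. The circle contains no phase angle, so there is nothing to eliminate afterwards, and the droop bound appears as a coefficient. Second, we take the power deviations as state variables. This removes all neutral modes at once, however many there are, so that the origin of the Laplace plane needs no separate treatment.

The ingredients have a history. The power circle is textbook material and underlies the conic load flow of \cite{jabr}. Our line weights, which are proportional to the secant of the phase difference, occur in the convexity analysis of the energy function in \cite{dvijotham} and again in \cite{bacic}; see \cite{persis} for related conditions on the Hessian. Power flows serve as states in frequency control, for example in \cite{zhao}. Pairing an eigenvector equation with a conjugate variable is the usual passivity argument, as in \cite[Appendix~A]{wang}. The use of the minimum principle is classical for positive real functions, and appears for power grids in \cite{och}. Our contribution is the short route through these ingredients, which we compare with the earlier ones in Section~\ref{sec:discussion}.

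\section{Statement of the main result}
\label{sec:statement}

We work with the model of \cite{niehues}. There are $N$ nodes with voltages $v_n=V_ne^{j\varphi_n}$, $V_n>0$. We write $m\sim n$ if a line joins $n$ and $m$. Lines are lossless, with admittance $-jb_{nm}$, where $b_{nm}=b_{mn}>0$. The currents are thus $\bm\imath=-j\bm L\bm v$, with $\bm L$ the Laplacian of the weights $b_{nm}$, and the powers are $p_n+jq_n=v_n\overline{\imath}_n$.

A superscript $^\circ$ marks the operating point and $\Delta$ a first-order deviation from it. We put $\delta_{nm}=\varphi_n^\circ-\varphi_m^\circ$. Exact $V$--$q$ droop means that node $n$ senses the grid only through $p_n$ and $\hat q_n=q_n+\alpha_nV_n$, for some droop ratio $\alpha_n\in\R$. Let
\begin{align}
 \bm z_n=\bmat{u_n\\ \psi_n}=\bmat{\Delta V_n/V_n^\circ\\ \Delta\varphi_n},
 \qquad
 \bm y_n=\bmat{\Delta\hat q_n\\ \Delta p_n}.
\end{align}
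The input of the node is $\bm y_n$. Its output is $\dot{\bm z}_n$, whose entries $\varrho_n$ and $\omega_n$ are the real and imaginary parts of the complex frequency \cite{milano}. With finitely many internal states $\bm x_n$, possibly none, the linearized node is a real system
\begin{align}
 \dot{\bm x}_n&=\bm A_n\bm x_n+\bm B_n\bm y_n, &
 \dot{\bm z}_n&=-\bm C_n\bm x_n-\bm D_n\bm y_n .
 \label{eq:node}
\end{align}
It is \emph{internally stable} if all eigenvalues of $\bm A_n$ have negative real part. Its transfer matrix is $-\bm T_n(s)$, where
\begin{align}
 \bm T_n(s)=\bm D_n+\bm C_n(s-\bm A_n)^{-1}\bm B_n
 =\bmat{T_n^{\varrho\hat q}&T_n^{\varrho p}\\ T_n^{\omega\hat q}&T_n^{\omega p}}.
\end{align}
Dropping the index $n$ means stacking vectors and forming block diagonal matrices. The linearized power flow closes the loop through a real matrix $\bm J$:
\begin{align}
 \bm y=\bm J\bm z. \label{eq:J}
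\end{align}

\begin{pro}[Stability under $V$--$q$ droop, after \cite{niehues}]
\label{pro:main}
Consider the lossless grid \eqref{eq:node}, \eqref{eq:J}, with internally stable nodes and $|\delta_{nm}|<\pi/2$ on every line. Suppose that for every $n$ and every $s\in j[0,\infty)$,
\begin{gather}
 \Re(T_n^{\varrho\hat q})+\Re(T_n^{\omega p})>0, \label{eq:trace}\\
 \Re(T_n^{\varrho\hat q})\,\Re(T_n^{\omega p})>\tfrac14\bigl|T_n^{\varrho p}+\overline{T_n^{\omega\hat q}}\bigr|^2, \label{eq:det}\\
 \alpha_n\ge\alpha_n^*:=2\sum_{m\sim n}b_{nm}\Bigl(\frac{V_m^\circ}{\cos\delta_{nm}}-V_n^\circ\Bigr). \label{eq:alpha}
\end{gather}
Then the operating point is linearly stable, in the following senses.
\begin{enumerate}
 \item[(a)] All closed-loop transfer matrices of the negative feedback loop of $\bm T(s)$ and $\bm J/s$ are proper and stable.
 \item[(b)] The system \eqref{eq:node}, \eqref{eq:J} is Lyapunov stable. Along every solution, $\bm x$, $\bm y$ and $\dot{\bm z}$ decay exponentially, and $\bm z$ converges exponentially to a point of $\ker\bm J$.
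 \item[(c)] If, moreover, the grid is connected and \eqref{eq:alpha} is strict at some node, the limit of $\bm z$ is a uniform phase shift.
\end{enumerate}
\end{pro}

\begin{proof}
See Appendices~\ref{app:linear} and~\ref{app:proof}, which rely only on the definitions above.
\end{proof}

Statement (a) is what is proved in \cite{niehues}, and (b) and (c) describe the trajectories. The bound \eqref{eq:alpha} is written there as $2\sum_m\tilde Y_{nm}V_m^\circ/\cos\delta_{nm}$. As the proof in \cite{niehues} shows, $\tilde{\bm Y}=-\bm L$ and the sum includes $m=n$, so the two bounds agree. The frequency range is printed there as $s\in[0,\infty]$ and used in the proof as $s\in j[0,\infty]$.\footnote{The real half-line would not suffice. Take two nodes with $b_{12}=1/2$, $v_n^\circ=1$, $\alpha_n=\alpha_n^*=0$ and $\bm T_n=(1+27/(s+1)^2)\bm I$. Then $\bm J$ has the eigenvalue $1$. The associated modes solve $(s+1)^3=-27$, and two of them have real part $1/2$.} We do not need the endpoint $j\infty$.

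Section~\ref{sec:concrete} illustrates the statement, Section~\ref{sec:lossy} transfers it to lines with a common $R/X$ ratio, and Section~\ref{sec:discussion} compares the proofs.

\section{Concrete systems}
\label{sec:concrete}

\subsection{Third-order models}

The droop-controlled inverter of \cite{schiffer} obeys
\begin{align}
 \tau_p\dot\omega_n&=-\omega_n-k_p\Delta p_n, &
 \tau_q\dot V_n&=-\Delta V_n-k_q\Delta q_n,
\end{align}
with positive parameters that may depend on $n$. Here $\alpha_n=1/k_q$ and
\begin{align}
 \bm T_n(s)=\operatorname{diag}\Bigl(\frac{k_q}{\tau_qV_n^\circ},\ \frac{k_p}{1+s\tau_p}\Bigr).
\end{align}
Conditions \eqref{eq:trace} and \eqref{eq:det} hold at every finite frequency, but \eqref{eq:det} fails at $j\infty$. For this reason, \cite{niehues} adds a small feed-through term and passes to a limit. Proposition~\ref{pro:main} applies to the model as it stands, as do the results of \cite{bacic}.

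\subsection{Equality in the droop bound}

Let the grid be a tree and $\alpha_n=\alpha_n^*$ at every node. Take $u_n=1$ for all $n$, and choose phases with $\psi_n-\psi_m=-2\tan\delta_{nm}$ on every line. Equations \eqref{eq:dp} and \eqref{eq:dq} below give $\bm y=\bm 0$. This is a neutral mode that changes the voltage amplitudes. Hence the strictness assumption in (c) cannot simply be dropped, and a proof of the full criterion has to allow $\ker\bm J$ to contain more than the uniform phase shift.

\section{Lossy lines}
\label{sec:lossy}

The extension in \cite[Section~V]{niehues} needs no second proof. Suppose that all lines have the same ratio $\mu=R/X$, and put $b_{nm}=X_{nm}/(R_{nm}^2+X_{nm}^2)$. The line admittances are then $-jb_{nm}(1+j\mu)$. Let $q_n'$ and $p_n'$ be the injections of the lossless grid with weights $b_{nm}$ at the same voltages. Since $q_n+jp_n=j\overline v_n\imath_n$, we have
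\begin{align}
 \bmat{q_n\\p_n}=\bm O\bmat{q_n'\\p_n'},\qquad \bm O=\bmat{1&-\mu\\ \mu&1}.
\end{align}
The adapted droop law of \cite{niehues} therefore reads
\begin{align}
 \bmat{\varrho_n\\ \omega_n}
 &=-\tilde{\bm T}_n\left(\bmat{\Delta q_n\\ \Delta p_n}+\bm O\bmat{\alpha_n\Delta V_n\\0}\right)\nonumber\\
 &=-\tilde{\bm T}_n\bm O\bmat{\Delta q_n'+\alpha_n\Delta V_n\\ \Delta p_n'}.
\end{align}
This is exactly the lossless system with $\bm T_n=\tilde{\bm T}_n\bm O$. It is stable whenever these $\bm T_n$ and $b_{nm}$ meet the hypotheses of Proposition~\ref{pro:main}.

\section{Discussion and Conclusion}
\label{sec:discussion}

The known arguments have two parts: they show that the network matrix is positive semidefinite, and they deduce stability of the loop. Both parts are shorter here.

For the network, \cite{niehues} and \cite{wang} distribute the droop over the lines, form a $4\times4$ matrix per line and take a Schur complement. In \cite{bacic}, the Jacobian is factored through incidence matrices and reduced to a matrix $\bm\Upsilon$ on the voltage amplitudes, from which local conditions still have to be extracted. The terms of our identity \eqref{eq:sos} that do not contain $\Delta p_{nm}$ make up the quadratic form of $\bm\Upsilon$, so the identity could also be reached from there by completing squares. The power circle makes these steps unnecessary. It gives \eqref{eq:dq}, which already contains the margin $\alpha_n-\alpha_n^*$, and one summation finishes the argument.

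For the loop, \cite{niehues} needs matrix phases, rank conditions on an indented contour, and the small phase theorem with its block version. The passivity theorem could replace these, as in \cite{haberle,wang}. However, one needs a version that admits a pole at the origin with singular residue, and that version must be proved in turn; \cite{haberle} derives it from a mixed gain-phase theorem. The homotopy of \cite{bacic} divides out a simple zero at the origin and controls zeros on the imaginary axis and at infinity. It also yields necessity, which we do not address, but it leaves marginal stability undecided when there is a second neutral mode. In our proof, the single equation \eqref{eq:key} treats the whole closed right half-plane, including the origin, and no feedback stability theorem is invoked.

The modeling restrictions of \cite{niehues} remain: the droop must be exact, and the lines must be static with a common $R/X$ ratio.

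\appendices

\section{Linear form of the power flow}
\label{app:linear}

The injections are
\begin{align}
 p_n=\sum_{m\sim n}p_{nm},\qquad q_n=\sum_{m\sim n}\bigl(b_{nm}V_n^2-c_{nm}\bigr),
 \label{eq:flow}
\end{align}
where
\begin{align*}
 p_{nm}&=b_{nm}V_nV_m\sin(\varphi_n-\varphi_m),\\
 c_{nm}&=b_{nm}V_nV_m\cos(\varphi_n-\varphi_m).
\end{align*}
These lie on the power circle
\begin{align}
 p_{nm}^2+c_{nm}^2=(b_{nm}V_nV_m)^2. \label{eq:circle}
\end{align}
As $|\delta_{nm}|<\pi/2$, both $c_{nm}^\circ$ and $w_{nm}:=b_{nm}V_n^\circ V_m^\circ/\cos\delta_{nm}$ are positive. Differentiating $p_{nm}$ and \eqref{eq:circle}, and dividing by $c_{nm}^\circ$ and $2c_{nm}^\circ$ respectively, gives
\begin{gather}
 \Delta p_{nm}/c_{nm}^\circ=\psi_n-\psi_m+(u_n+u_m)\tan\delta_{nm}, \label{eq:dp}\\
 \Delta p_{nm}\tan\delta_{nm}+\Delta c_{nm}=w_{nm}(u_n+u_m). \label{eq:dc}
\end{gather}
By \eqref{eq:flow},
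\begin{align*}
 \Delta\hat q_n=\alpha_nV_n^\circ u_n+\sum_{m\sim n}\bigl[2b_{nm}(V_n^\circ)^2u_n-\Delta c_{nm}\bigr].
\end{align*}
Insert \eqref{eq:dc}, with $u_n+u_m=2u_n-(u_n-u_m)$. Since $\alpha_n^*V_n^\circ=2\sum_{m\sim n}[w_{nm}-b_{nm}(V_n^\circ)^2]$, we obtain
\begin{align}
 \Delta\hat q_n={}&(\alpha_n-\alpha_n^*)V_n^\circ u_n\nonumber\\
 &+\sum_{m\sim n}\bigl[w_{nm}(u_n-u_m)+\Delta p_{nm}\tan\delta_{nm}\bigr].
 \label{eq:dq}
\end{align}
Equations \eqref{eq:dp}, \eqref{eq:dq} and $\Delta p_n=\sum_{m\sim n}\Delta p_{nm}$ describe the map $\bm y=\bm J\bm z$. By linearity we may use them for complex $\bm z$. We write $^\dagger$ for the conjugate transpose.

\section{Proof of Proposition~\ref{pro:main}}
\label{app:proof}

The hypotheses of Proposition~\ref{pro:main} are assumed throughout.

\subsection{The nodal response}

\begin{lem}
\label{lem:node}
$\Re\bigl(\bm y^\dagger\bm T(s)\bm y\bigr)>0$ for all nonzero $\bm y\in\C^{2N}$ and all $s\in\C$ with $\Re s\ge0$.
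\end{lem}

\begin{proof}
Conditions \eqref{eq:trace} and \eqref{eq:det} say that the Hermitian part of $\bm T_n(s)$ has positive trace and determinant. It is therefore positive definite on $j[0,\infty)$ and, by conjugation, on all of $j\R$. So $h(s)=\Re(\bm y^\dagger\bm T(s)\bm y)$ is positive on $j\R$. As $\bm T$ is proper and stable, $h$ is harmonic for $\Re s>0$ and continuous up to the boundary $j\R\cup\{\infty\}$, where $h\ge0$. By the minimum principle, $h$ is either constant or strictly larger in the interior than its minimum on the boundary. In both cases $h>0$ for $\Re s>0$.
\end{proof}

\subsection{The network response}

\begin{lem}
\label{lem:net}
For all $\bm z\in\C^{2N}$,
\begin{align}
 \bm z^\dagger\bm J\bm z={}&\sum_n(\alpha_n-\alpha_n^*)V_n^\circ|u_n|^2\nonumber\\
 &+\sum_{\textnormal{lines}}\Bigl[w_{nm}|u_n-u_m|^2+\frac{|\Delta p_{nm}|^2}{c_{nm}^\circ}\Bigr].
 \label{eq:sos}
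\end{align}
In particular, $\bm J$ is Hermitian and positive semidefinite.
\end{lem}

\begin{proof}
Insert \eqref{eq:dq} into $\bm z^\dagger\bm J\bm z=\sum_n(\overline u_n\Delta\hat q_n+\overline\psi_n\Delta p_n)$. Exchanging $n$ and $m$ preserves $w_{nm}$ and reverses the signs of $\Delta p_{nm}$ and $\delta_{nm}$. The two ends of a line thus contribute
\begin{align*}
 &w_{nm}|u_n-u_m|^2\\
 &\quad+\bigl[\overline\psi_n-\overline\psi_m+(\overline u_n+\overline u_m)\tan\delta_{nm}\bigr]\Delta p_{nm}.
\end{align*}
By \eqref{eq:dp}, the bracket is $\overline{\Delta p_{nm}}/c_{nm}^\circ$, which proves \eqref{eq:sos}. A matrix whose quadratic form is real on all complex vectors is Hermitian, and by \eqref{eq:alpha} the form is nonnegative.
\end{proof}

\subsection{Closing the loop}

\begin{proof}[Proof of Proposition~\ref{pro:main}]
By \eqref{eq:node} and \eqref{eq:J}, the pair $(\bm x,\bm y)$ obeys
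\begin{align}
 \dot{\bm x}=\bm A\bm x+\bm B\bm y,\qquad
 \dot{\bm y}=-\bm J(\bm C\bm x+\bm D\bm y)
 \label{eq:closed}
\end{align}
on the invariant subspace $\mathcal S=\{(\bm x,\bm y):\bm y\in\ran\bm J\}$.

Suppose that the restriction of \eqref{eq:closed} to $\mathcal S$ has an eigenvalue $s$ with $\Re s\ge0$. Take a complex eigenvector $(\bm x,\bm y)$ and write $\bm y=\bm J\bm z$. Internal stability gives $\bm x=(s-\bm A)^{-1}\bm B\bm y$. Hence $\bm y\neq\bm0$ and $s\bm y=-\bm J\bm T(s)\bm y$. Multiplying by $\bm z^\dagger$ and using $\bm z^\dagger\bm J=\bm y^\dagger$, we find
\begin{align}
 s\,\bm z^\dagger\bm J\bm z+\bm y^\dagger\bm T(s)\bm y=0. \label{eq:key}
\end{align}
The first term has nonnegative real part by Lemma~\ref{lem:net}, and the second has positive real part by Lemma~\ref{lem:node}. This is a contradiction, so \eqref{eq:closed} is exponentially stable on $\mathcal S$. The three statements follow.

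(a) Add disturbances $\bm d_1$ and $\bm d_2$ to the inputs of the nodes and of the network. They add $\bm B\bm d_1$ to $\dot{\bm x}$ and $\bm J(\bm d_2-\bm D\bm d_1)$ to $\dot{\bm y}$, and this forcing lies in $\mathcal S$. All closed-loop transfer matrices thus have an exponentially stable realization on $\mathcal S$.

(b) There are $K,\gamma>0$ such that $\bm x$, $\bm y$ and $\dot{\bm z}=-\bm C\bm x-\bm D\bm y$ are bounded in norm by $Ke^{-\gamma t}\|(\bm x(0),\bm z(0))\|$. Integrating $\dot{\bm z}$ gives Lyapunov stability and exponential convergence of $\bm z$. The limit lies in $\ker\bm J$ because $\bm J\bm z=\bm y\to\bm0$.

(c) On $\ker\bm J$, every term of \eqref{eq:sos} vanishes. So $u_n$ is constant on the connected grid and zero at the node where \eqref{eq:alpha} is strict. As also $\Delta p_{nm}=0$, equation \eqref{eq:dp} shows that $\psi_n$ is constant.
\end{proof}

\begin{thebibliography}{99}

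\bibitem{bergen}
A.~R. Bergen and D.~J. Hill, ``A structure preserving model for power system stability analysis,'' \emph{IEEE Trans. Power App. Syst.}, vol.~PAS-100, no.~1, 1981.

\bibitem{schiffer}
J.~Schiffer, R.~Ortega, A.~Astolfi, J.~Raisch, and T.~Sezi, ``Conditions for stability of droop-controlled inverter-based microgrids,'' \emph{Automatica}, vol.~50, no.~10, 2014.

\bibitem{niehues}
J.~Niehues, R.~Delabays, A.~B\"uttner, and F.~Hellmann, ``Small-signal stability of power systems with voltage droop,'' arXiv:2411.10832, 2024.

\bibitem{chen}
W.~Chen, D.~Wang, S.~Z. Khong, and L.~Qiu, ``A phase theory of multi-input multi-output linear time-invariant systems,'' \emph{SIAM J. Control Optim.}, vol.~62, no.~2, 2024.

\bibitem{bacic}
I.~Ba\v{c}i\'c, J.~Niehues, P.~C. B\"ottcher, C.~Dieball, L.~Rydin Gorj\~ao, A.~Benigni, F.~Hellmann, and D.~Witthaut, ``A graph-theoretic view on the small-signal stability of inverter-based power grids,'' arXiv:2607.08260, 2026.

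\bibitem{haberle}
V.~H\"aberle, X.~He, L.~Huang, F.~D\"orfler, and S.~Low, ``Decentralized parametric stability certificates for grid-forming converter control,'' arXiv:2503.05403, 2025.

\bibitem{wang}
Z.~Wang, S.~Chatterjee, S.~Geng, R.~Pates, and E.~Mallada, ``Decentralized stability certificates in IBR-dominated grids: The role of the network state,'' arXiv:2607.01643, 2026.

\bibitem{jabr}
R.~A. Jabr, ``Radial distribution load flow using conic programming,'' \emph{IEEE Trans. Power Syst.}, vol.~21, no.~3, 2006.

\bibitem{dvijotham}
K.~Dvijotham, S.~Low, and M.~Chertkov, ``Convexity of energy-like functions: Theoretical results and applications to power system operations,'' arXiv:1501.04052, 2015.

\bibitem{persis}
C.~De~Persis and N.~Monshizadeh, ``Bregman storage functions for microgrid control,'' arXiv:1510.05811, 2015.

\bibitem{zhao}
C.~Zhao, U.~Topcu, N.~Li, and S.~Low, ``Design and stability of load-side primary frequency control in power systems,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~5, 2014.

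\bibitem{och}
A.~Och, V.~H\"aberle, J.~Niehues, A.~Sterzer, and A.~Ulbig, ``Passivity certificates for grid-forming networks under grid-following power support,'' arXiv:2612.20666, 2026.

\bibitem{milano}
F.~Milano, ``Complex frequency,'' \emph{IEEE Trans. Power Syst.}, vol.~37, no.~2, 2022.

\end{thebibliography}

\end{document}
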